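# How Far Does a Tree Flow? Entropy and the Wasserstein Length of Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree carries a reference measure to a model of the data by successive conditional expectations, and this path has been proposed as a probability flow. We ask how far it moves mass. If the data have relative entropy $H$, we show that the Wasserstein length of the path is at most $10\gamma_2\sqrt{H(1+H)}$, where $\gamma_2$ is Talagrand's functional of the feature space. The number and shape of the splits do not enter. For every atomless reference measure of full support, the factor $\gamma_2$ is optimal and finite entropy is necessary. On the cube $[0,1]^d$, it follows that every continuous hierarchy over finite-entropy data solves a continuity equation with entropy as its clock. The flux can be taken in $L^q$ for any $q<d/(d-1)$, and for $d\ge2$ this fails at the endpoint. For $H\le1$, the longest axis-aligned, oblique and unrestricted trees have lengths of order $\sqrt{dH}$, $\sqrt{dH}$ up to a factor $\log 2d$, and $d\sqrt H$.

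## 1 Introduction

Decision trees and generative flows both turn a featureless measure into a model of the data, but they account for their progress differently. A tree counts the information gained by its splits. A flow counts the distance travelled by its particles. Ramachandran and Sra (2026) proposed to identify the two models. They attach to a tree the densities $p_t=\mathbb E[p\mid\mathcal F_t]$ and argue that, under refinement, this path is driven by a probability flow ODE (PF-ODE).

The proposal raises a question: **how far does a tree move mass for the information it gains?** An integrable velocity field can exist only if this distance is finite, and finiteness is not evident. The path is a martingale, and a martingale with $C^1$ sample paths is constant. So the smoothness in time that they postulate cannot hold pointwise for a nontrivial path. Pinsker's inequality bounds the length of $N$ splits by a multiple of $\sqrt{NH}$, which diverges under refinement.

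We remove the dependence on $N$. A split moves much mass only if it is informative about the data and its two sides lie in different places. Entropy limits the first resource. The second is limited too, because such a split reveals something about location, and there is only a bounded amount to reveal at each spatial scale.

### Summary of Contributions

- We prove a **transport–entropy inequality for the whole path** of any filtration (Theorem 2.3).
- We show that its geometric factor is **optimal in every compact metric space**, and that finite entropy is exactly the condition for all paths to have finite length (Theorems 2.4 and 2.5).
- We obtain a **Tree-to-Flow theorem without smoothness assumptions**, with the sharp integrability exponent $d/(d-1)$ (Theorems 3.1 and 3.2).
- We separate **axis-aligned, oblique and unrestricted splits** by the distance they can cover (Theorem 4.1).

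Section 2 treats length, Section 3 flows, and Section 4 the three split families. Complete proofs are in the appendices, to which Appendix B is a guide.

## 2 The Length of a Tree

Let $(\mathcal X,\rho)$ be a compact metric space of diameter $D>0$, with a Borel probability measure $\lambda$. The data distribution is $\mu=p\lambda$, and
$$H=H(p)=\int p\log p\,d\lambda .$$
For the uniform measure on the unit cube, $-H$ is the differential entropy. We write $W$ for the 1-Wasserstein distance.

**Definition 2.1 (Hierarchies and Trees).** A *hierarchy* is an increasing family $(\mathcal F_t)$ of $\sigma$-algebras of Borel sets, in discrete or continuous time, with $\mathcal F_0$ trivial. Its path is
$$p_t=\mathbb E_\lambda[p\mid\mathcal F_t],\qquad \mu_t=p_t\lambda,\qquad h_t=H(p_t).$$
A *decision tree* is a finite binary tree of Borel sets of positive measure, with root $\mathcal X$, in which each internal node is the disjoint union of its children. It defines a hierarchy by making its splits one at a time, parents first.

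**Definition 2.2 (Length and Action).** With suprema over finite sequences $t_0<\dots<t_N$, and with $0/0=0$, put
$$\operatorname{Len}=\sup\sum_k W(\mu_{t_{k-1}},\mu_{t_k}),\qquad 
\operatorname{Act}=\sup\sum_k\frac{W(\mu_{t_{k-1}},\mu_{t_k})^2}{h_{t_k}-h_{t_{k-1}}}.$$
The action is defined when $H<\infty$.

The action integrates the squared speed when time is measured by information gain. Cauchy–Schwarz gives $\operatorname{Len}^2\le H\operatorname{Act}$. For a tree, neither quantity depends on the order of the splits. Making a whole level of splits at once can only reduce them.

### 2.1 From Entropy to Length

Talagrand's functional is
$$\gamma_2(\mathcal X)=\inf\sup_{x}\sum_{n\ge0}2^{n/2}\operatorname{diam}\mathcal A_n(x).$$
The infimum is over nested partitions with $\mathcal A_0=\{\mathcal X\}$ and $|\mathcal A_n|\le2^{2^n}$, and $\mathcal A_n(x)$ is the cell containing $x$. For $\mathcal X\subset\mathbb R^d$, it is comparable to the Gaussian width. For $[0,1]^d$, it has order $d$.

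**Theorem 2.3 (Pathwise Transport–Entropy Inequality).** *If $H$ and $\gamma_2(\mathcal X)$ are finite, every hierarchy satisfies*
$$\operatorname{Act}\le100\,\gamma_2(\mathcal X)^2(1+H),\qquad \operatorname{Len}\le10\,\gamma_2(\mathcal X)\sqrt{H(1+H)}.$$

*Proof sketch.* Follow a $\lambda$-random point down a tree. A multiscale entropy shows that, from any node onward, the squared displacements of its cell have expected sum $O(\gamma_2^2)$. Since this holds from every node, the sum has an exponential moment. We can therefore replace $\lambda$ by $\mu$ at the cost of a factor $1+H$. The full proof is in Appendix C. ∎

### 2.2 From Length to Entropy

Let $L(H)$ be the supremum of $\operatorname{Len}$ over decision trees and densities with $H(p)\le H$. In the next two theorems, $\lambda$ is atomless and has full support.

**Theorem 2.4 (Distance per Unit of Information).** *There is a universal $c>0$ such that*
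$$c\,\gamma_2(\mathcal X)\le\liminf_{H\to\infty}\frac{L(H)}H\le\limsup_{H\to\infty}\frac{L(H)}H\le10\,\gamma_2(\mathcal X).$$

*Proof sketch.* Encode a location as the maximizer of a randomly signed sum of Lipschitz functions, and let the tree query the signs. A small bias in the signs costs bounded entropy and produces length of order $\gamma_2$. The construction can then be repeated. See Appendix D.1–D.2. ∎

**Theorem 2.5 (Finite Entropy Is the Exact Condition).** *Suppose $\gamma_2(\mathcal X)<\infty$. A density $p$ has finite length along every hierarchy if and only if $H(p)<\infty$.*

*Proof sketch.* If $H=\infty$, put a high-density set and a distant set in the same cell, and halve them alternately. Mass then travels back and forth between them. See Appendix D.3. ∎

## 3 From Finite Length to Probability Flows

Now let $\mathcal X=[0,1]^d$ with Lebesgue measure $\lambda$, and assume $H<\infty$. A hierarchy indexed by a compact interval is *continuous* if $t\mapsto h_t$ is continuous.

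For $s<t$ we have $h_t-h_s=\mathrm{KL}(\mu_t\|\mu_s)$, so Pinsker's inequality gives $\|p_t-p_s\|_1^2\le2(h_t-h_s)$. We may therefore reindex a continuous hierarchy so that $h_t=t$ on an interval $[0,T]$, with $T\le H$. We call this *entropy time*.

An integrable field $J$ on $(0,T)\times\mathcal X$ is a *flux* for the path if
$$\int_0^T\!\!\int_{\mathcal X}\big(p_t\,\partial_t\varphi+J\cdot\nabla\varphi\big)\,dx\,dt=0\qquad\text{for all }\varphi\in C_c^\infty((0,T)\times\mathbb R^d).$$
This is the equation $\partial_tp+\operatorname{div}J=0$ with no flow through the boundary.

**Theorem 3.1 (Continuous Hierarchies Are Flows).** *Let $1<q<d/(d-1)$, where the upper limit is $\infty$ if $d=1$. In entropy time, every continuous hierarchy has a flux with*
$$\int_0^T\|J_t\|_{L^q}^2\,dt\le C_{d,q}(1+H).$$
*If $p>0$ almost everywhere, put $v=J/p_t$. Then there is a random absolutely continuous curve with $\dot\xi_t=v(t,\xi_t)$ for almost every $t$ and $\xi_t\sim\mu_t$ for every $t$.*

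*Proof sketch.* Apply Theorem 2.3 to the metric $|x-y|^\theta$. Morrey's inequality converts the result into a negative Sobolev bound, and duality produces the flux. See Appendix E.1. ∎

One hierarchy shows that the exponent cannot be improved. Let $u(x)\in[0,1]$ interleave the binary digits of $x_1,\dots,x_d$. The *dyadic scan* is $\mathcal F_t=\sigma(\min(u,t))$, for $0\le t\le1$. It reveals the leaves of the infinite dyadic tree from left to right.

**Theorem 3.2 (The Exponent Is Sharp).** *Let $d\ge2$, and let $p$ be any nonuniform density of finite entropy. The dyadic scan is continuous, but no $L^1$-continuous reparametrization of its path has a flux with $\int\|J_t\|_{L^{d/(d-1)}}\,dt<\infty$. If $p$ is bounded, every velocity field for this path has infinite kinetic energy $\iint|v|^2p_t$.*

*Proof sketch.* The scan has a moving point source, whose flux is too singular for $L^{d/(d-1)}$. See Appendix E.2. ∎

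## 4 Instantiations for Three Split Families

We stay on the uniform cube. Define $L_{\rm axis}$ and $L_{\rm conv}$ like $L$, but using only axis-aligned splits, or only trees with convex nodes. The latter are the oblique trees.

**Theorem 4.1 (Three Rates).** *For all $d\ge1$ and $H>0$, with a universal constant $C$:*

1. $\tfrac14\min(\sqrt{dH},d)\le L_{\rm axis}(H)\le\sqrt2\min(\sqrt{dH},d)$.
2. $L_{\rm axis}(H)\le L_{\rm conv}(H)\le3\sqrt d\,(7+\log_2d)\sqrt{H(1+H)}$. *If $d\ge2$, then also* $\liminf_{H\to\infty}L_{\rm conv}(H)/H\ge\sqrt d/14$.
3. $\tfrac1{1000}\,d\sqrt{H(1+H)}\le L(H)\le C\,d\sqrt{H(1+H)}$.

For $d\ge2$, the maximal lengths have the following orders.

| Splits | $H\le1$ | $H\to\infty$ |
|---|---|---|
| Axis-aligned | $\sqrt{dH}$ | $d$ |
| Oblique (up to a factor $\log 2d$) | $\sqrt{dH}$ | $\sqrt d\,H$ |
| Unrestricted | $d\sqrt H$ | $dH$ |

*Proof sketch.* For oblique trees, we observe a point through a forward diffusion instead of through nested partitions. On a convex cell, the posterior at noise level $r$ concentrates Lipschitz functions at scale $r$ in every dimension. This saves a factor of nearly $\sqrt d$. All three parts are proved in Appendix F. ∎

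## 5 Related Work

**Trees and Flows.** The density path and the proposed correspondence are due to Ramachandran and Sra (2026). They assume a regular refinement limit and give no length estimate. The passage from curves of measures to continuity equations is developed by Ambrosio, Gigli and Savaré (2008), and for curves of bounded variation by Almi, Rossi and Savaré (2025). Finite length is a hypothesis there. We prove it for hierarchies and then use the standard duality argument. Stančević, Handke and Ambrogioni (2025) use an entropy clock to schedule diffusion samplers.

**Transport and the Variation of Martingales.** The transport–entropy inequalities of Marton (1996) and Bobkov and Götze (1999) compare two measures. Theorem 2.3 controls every intermediate step together. Its closest predecessor is Neyman (2013), who shows that a $k$-step martingale of probabilities on $N$ points has expected $\ell_1$ variation at most $\sqrt{2k\log N}$, and that this order is sharp. Lemma C.2 is a metric version of his entropy argument. Our bound concerns the data path, and has no dependence on $k$.

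**Chaining and Localization.** Multiscale entropies appear in Bubeck et al. (2018), and chained mutual information in Asadi, Abbe and Verdú (2018). Random sums of Lipschitz functions are studied by Jain and Marcus (1975). Lemma D.2 repackages the ultrametric argument of Talagrand (1987), and we claim no novelty for it. The moment calculation in Lemma C.1 is that of Khas'minskii (1959). The Gaussian observations in Lemma F.1 are a form of stochastic localization (Eldan, 2013). Oscillating centroids, which we use in Appendix F.2, are a known obstacle in nested convex body chasing (Bansal et al., 2018).

## 6 Limitations, Future Work and Conclusion

Three matters remain open. The oblique bounds differ by a factor $\log 2d$ in the two regimes of the table, and we have not determined the transition between these regimes. For a general reference measure, we determine $L(H)$ only as $H\to\infty$. Finally, Theorem 3.1 gives a distribution over ODE trajectories. We do not claim that the initial point determines the trajectory, or that the field is autonomous.

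Within these limits, the question of Section 1 is answered. A unit of information buys a distance of order $\gamma_2(\mathcal X)$, however finely the tree is refined. This is enough to make every continuous hierarchy over a positive, finite-entropy density on the cube a flow, although its kinetic energy may be infinite.

## References

- Almi, S., Rossi, R., Savaré, G. (2025). The superposition principle for the continuity equation with singular flux. arXiv:2506.15333.
- Ambrosio, L., Crippa, G. (2014). Continuity equations and ODE flows with non-smooth velocity. *Proc. Roy. Soc. Edinburgh A* 144.
- Ambrosio, L., Gigli, N., Savaré, G. (2008). *Gradient Flows*, 2nd ed. Birkhäuser.
- Asadi, A., Abbe, E., Verdú, S. (2018). Chaining mutual information and tightening generalization bounds. *NeurIPS*.
- Bansal, N., Böhm, M., Eliáš, M., Koumoutsos, G., Umboh, S. (2018). Nested convex bodies are chaseable. *SODA*.
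- Bobkov, S., Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163.
- Bobkov, S., Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *GAFA* 10.
- Bubeck, S., Cohen, M., Lee, J., Lee, Y. T., Mądry, A. (2018). $k$-server via multiscale entropic regularization. *STOC*.
- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA* 23.
- Jain, N., Marcus, M. (1975). Central limit theorems for $C(S)$-valued random variables. *J. Funct. Anal.* 19.
- Khas'minskii, R. (1959). On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory Probab. Appl.* 4.
- Marton, K. (1996). Bounding $\bar d$-distance by informational divergence. *Ann. Probab.* 24.
- Mendel, M., Naor, A. (2013). Ultrametric subsets with large Hausdorff dimension. *Invent. Math.* 192. arXiv:1106.0879.
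- Neyman, A. (2013). The maximal variation of martingales of probabilities and repeated games with incomplete information. *J. Theoret. Probab.* 26.
- Ramachandran, S. N., Sra, S. (2026). Trees to flows and back: unifying decision trees and diffusion models. arXiv:2605.00414.
- Stančević, D., Handke, F., Ambrogioni, L. (2025). Entropic time schedulers for generative diffusion models. *NeurIPS*.
- Talagrand, M. (1987). Regularity of Gaussian processes. *Acta Math.* 159.
- Talagrand, M. (2005). *The Generic Chaining*. Springer.

## Appendix A: Notation

Let $R$ be an internal node with children $R',R''$. Sums over $R$ run over internal nodes. In sums weighted by $\mu(R)$, nodes of zero mass are omitted.

| Notation | Meaning |
|---|---|
| $\lambda_R$ | $\lambda$ conditioned on $R$ |
| $\alpha_R$, $\beta_R$ | $\lambda(R')/\lambda(R)$ and $\mu(R')/\mu(R)$ |
| $a_R$, $\delta_R$ | $\alpha_R(1-\alpha_R)$ and $\lvert\beta_R-\alpha_R\rvert$ |
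| $k_R$ | $\mathrm{KL}(\mathrm{Ber}(\beta_R)\,\Vert\,\mathrm{Ber}(\alpha_R))$ |
| $w_R$ | $W(\lambda_{R'},\lambda_{R''})$ |

## Appendix B: A Roadmap of the Derivations

Appendix C proves the general upper bound, and Appendix D its converses. Appendix E treats flows, and Appendix F the split families.

We use Kantorovich duality, which expresses $W(\nu,\nu')$ as the supremum of $\int f\,d(\nu-\nu')$ over 1-Lipschitz $f$. We also use the entropy inequality
$$\int g\,d\nu\le\mathrm{KL}(\nu\|\nu')+\log\int e^g\,d\nu'. \tag{1}$$
The deeper results that we cite are the following. Here $c,C$ are universal.

- **(R1)** The expected supremum of a centered Gaussian process lies between $c\gamma_2$ and $C\gamma_2$, computed in its canonical metric. Also, $\gamma_2(\mathcal X)\le C\sup_F\gamma_2(F)$ over finite $F\subset\mathcal X$ (Talagrand, 2005, Chapters 1–2).
- **(R2)** Every finite metric space $(E,\rho)$ has a subset $F$ with $\gamma_2(F)\ge c\gamma_2(E)$ that carries an ultrametric $\rho'$ with $\rho'\le\rho\le C\rho'$ (Talagrand, 1987; see Mendel and Naor, 2013, §1.3.2).
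- **(R3)** Let $\nu$ have density proportional to $e^{-|x-y|^2/2r^2}$ on a convex set, and let $f$ be 1-Lipschitz. Then $\int e^{s(f-\int f\,d\nu)}\,d\nu\le e^{s^2r^2/2}$ for all real $s$ (Bobkov and Ledoux, 2000; Bobkov and Götze, 1999).
- **(R4)** Suppose a weakly continuous curve of probability measures on $\mathbb R^d$ solves $\partial_t\mu_t+\operatorname{div}(v\mu_t)=0$, with $\iint|v|\,d\mu_t\,dt<\infty$. Then it is the family of marginals of a random absolutely continuous solution of $\dot\xi=v(t,\xi)$ (Ambrosio and Crippa, 2014, §3).

## Appendix C: Detailed Derivation of the Length Bound

### C.1 The Cost of One Split

Splitting $R$ changes the current measure by $\mu(R)(\beta_R-\alpha_R)(\lambda_{R'}-\lambda_{R''})$. It increases the relative entropy by $\mu(R)k_R$.

Both sums in Definition 2.2 increase when times are inserted, by the triangle inequality and $(x+y)^2/(s+t)\le x^2/s+y^2/t$. For a tree, therefore,
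$$\operatorname{Len}=\sum_R\mu(R)\delta_Rw_R,\qquad \operatorname{Act}=\sum_R\mu(R)\frac{\delta_R^2w_R^2}{k_R},\qquad\sum_R\mu(R)k_R\le H. \tag{2}$$
Since $\lambda_R=\alpha_R\lambda_{R'}+(1-\alpha_R)\lambda_{R''}$, we also have
$$a_Rw_R^2=\alpha_RW(\lambda_{R'},\lambda_R)^2+(1-\alpha_R)W(\lambda_{R''},\lambda_R)^2. \tag{3}$$

Say that a tree has *budget* $\Gamma>0$ if, for every node $S$,
$$\sum_{R\subseteq S}\lambda(R)\,a_Rw_R^2\le\Gamma^2\lambda(S).$$
This condition does not involve the data.

**Lemma C.1 (From Budget to Action).** *Let $Q(x)=\sum_{R\ni x}a_Rw_R^2$. Then*
$$\operatorname{Act}\le4\int Q\,d\mu+4H\max_Rw_R^2. \tag{4}$$
*If the tree has budget $\Gamma$, then $\operatorname{Act}\le8\Gamma^2(H+\log2)+4D^2H$.*

*Proof.* Drop the subscript $R$. For $s$ between $\alpha$ and $\beta$, we have $s(1-s)\le a+\delta$. Hence
$$k=\int_\alpha^\beta\frac{\beta-s}{s(1-s)}\,ds\ge\frac{\delta^2}{2(a+\delta)}.$$
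Thus $\delta^2\le2ak+2\delta k\le2ak+\delta^2/2+2k^2$, so $\delta^2\le4k(a+k)$. Substituting in (2) gives (4).

The nodes containing $x$ form a chain, so
$$Q(x)^n\le n!\sum_{R_1\supseteq\dots\supseteq R_n\ni x}\ \prod_{i=1}^n a_{R_i}w_{R_i}^2 .$$
Integrate against $\lambda$, and apply the budget to the sums over $R_n,R_{n-1},\dots,R_1$ in turn. This gives $\int Q^n\,d\lambda\le n!\,\Gamma^{2n}$, and so $\int e^{Q/2\Gamma^2}d\lambda\le2$. By (1), $\int Q\,d\mu\le2\Gamma^2(H+\log2)$. ∎

### C.2 A Universal Budget

**Lemma C.2.** *If $\gamma_2(\mathcal X)<\infty$, every decision tree has budget $\sqrt{12}\,\gamma_2(\mathcal X)$.*

*Proof.* Fix $\gamma>\gamma_2(\mathcal X)\ge D$, and partitions $\mathcal A_n$ whose defining sum is at most $\gamma$. We may take them to be Borel, by passing to closures and removing overlaps level by level.

For $A\in\mathcal A_n$ with $n\ge1$, let $b_A$ be the diameter of its parent in $\mathcal A_{n-1}$. Below, $\sum_{n,A}$ runs over $n\ge1$ and $A\in\mathcal A_n$. Every probability measure $\nu$ satisfies
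$$\sum_{n,A}2^{n/2}b_A\,\nu(A)\le\sqrt2\,\gamma. \tag{5}$$

*Step 1: A bounded potential.* Put $\phi(s)=s\log(1/s)$ and
$$\Phi(\nu)=\sum_{n,A}2^{-n/2}b_A\,\phi(\nu(A)).$$
Use $\phi(s)\le s\log N+1/(eN)$ with $N=2^{2^n}$. Together with (5), this gives
$$0\le\Phi\le\sqrt2\,\gamma\log2+\frac{D}{e(\sqrt2-1)}\le2\gamma .$$

*Step 2: Chaining.* Choose a point in every cell, and telescope a 1-Lipschitz function along the points chosen in the cells $\mathcal A_n(x)$. The series converges uniformly, and yields
$$W(\nu',\nu)\le\sum_{n,A}b_A\,|\nu'(A)-\nu(A)|.$$
Let $\psi(s,t)=s\log(s/t)-s+t$. Taylor's formula gives $(s-t)^2\le2(s+t)\psi(s,t)$. By Cauchy–Schwarz and (5),
$$W(\nu',\nu)^2\le4\sqrt2\,\gamma\sum_{n,A}2^{-n/2}b_A\,\psi(\nu'(A),\nu(A)). \tag{6}$$

*Step 3: Telescoping over the tree.* If $t=\alpha s'+(1-\alpha)s''$, then
$$\alpha\psi(s',t)+(1-\alpha)\psi(s'',t)=\phi(t)-\alpha\phi(s')-(1-\alpha)\phi(s'').$$
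So (3) and (6) imply
$$a_Rw_R^2\le4\sqrt2\,\gamma\,\big[\Phi(\lambda_R)-\alpha_R\Phi(\lambda_{R'})-(1-\alpha_R)\Phi(\lambda_{R''})\big].$$
Multiply by $\lambda(R)$ and sum over $R\subseteq S$. The right side telescopes to at most $8\sqrt2\,\gamma^2\lambda(S)\le12\gamma^2\lambda(S)$. Let $\gamma\downarrow\gamma_2(\mathcal X)$. ∎

### C.3 Proof of Theorem 2.3

For a tree, the two lemmas give
$$\operatorname{Act}\le96\gamma_2^2(H+\log2)+4D^2H\le100\gamma_2^2(1+H).$$

For a general hierarchy, fix $t_0<\dots<t_N$. Let $\mathcal G_k^n$ be generated by the variables $\lfloor2^n\min(p_{t_i},n)\rfloor$ with $i\le k$. These finite algebras increase in both $k$ and $n$, and $\mathcal G^n_k\subset\mathcal F_{t_k}$.

By martingale convergence, $\mathbb E[p\mid\mathcal G_k^n]\to p_{t_k}$ in $L^1$, and hence in $W$. The entropies converge too, by Jensen's inequality and Fatou's lemma. For each $n$, some decision tree passes through all the $\mathcal G_k^n$, up to null sets. Apply the bound for trees, keep the terms with $h_{t_k}>h_{t_{k-1}}$, and let $n\to\infty$. The remaining terms vanish by Pinsker's inequality.

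The length bound follows from $\operatorname{Len}^2\le H\operatorname{Act}$. ∎

## Appendix D: Constructing Long Trees

### D.1 A Tree That Queries Signs

Let $F\subset\mathcal X$ be finite. Let $f_1,\dots,f_m$ be 1-Lipschitz on $F$, and extend them to 1-Lipschitz functions on $\mathcal X$. For uniform $\varepsilon\in\{\pm1\}^m$, let $Z(\varepsilon)\in F$ maximize $\sum_k\varepsilon_kf_k$ over $F$. Put
$$M=\mathbb E\max_{z\in F}\sum_k\varepsilon_kf_k(z).$$

**Lemma D.1.** *Let $\lambda$ be atomless. Suppose that a Borel map $\zeta:\mathcal X\to F$ has the law of $Z$ under $\lambda$, and that $\rho(x,\zeta(x))\le M/(8m)$ almost everywhere. Then, for every $H>0$,*
$$L(H)\ge\frac{M}{50\sqrt m}\sqrt{H(1+H)}.$$

*Proof.* It suffices to construct a finite hierarchy of finite partitions, since a tree through them is at least as long.

*Step 1: A stopped walk.* Put $\kappa=1/(4\sqrt m)$ and $S_k=\varepsilon_1+\dots+\varepsilon_k$. Let $\tau$ be the first $k$ with $\kappa|S_k|\ge\frac12$, or $m$ if there is none. The martingale $g_k=1+\kappa S_{k\wedge\tau}$ is positive, its increments are at most $\kappa$ in size, and
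$$\mathbb E\,g_m\log g_m\le\mathbb E(g_m-1)^2\le\tfrac1{16}.$$
Kolmogorov's inequality gives $\mathbb P(\tau<m)\le\frac14$.

By Jensen's inequality, $\mathbb E\max_z\sum_{k>j}\varepsilon_kf_k(z)\le M$ for each $j$. This maximum is independent of the event $\{\tau=j\}$. Therefore
$$\sum_k\mathbb E\big[f_k(Z)(g_k-g_{k-1})\big]=\kappa\Big(M-\mathbb E\sum_{k>\tau}\varepsilon_kf_k(Z)\Big)\ge\tfrac34\kappa M. \tag{7}$$

*Step 2: The case $H<1$.* By subdividing the fibers of $\zeta$, realize $\varepsilon$ on $(\mathcal X,\lambda)$ so that $Z(\varepsilon)=\zeta$. Take $p=1+\sqrt H(g_m-1)$, which has $H(p)\le H/16$. Reveal the signs in order, and test the $k$-th step against $f_k$.

Replacing $f_k(x)$ by $f_k(\zeta(x))$ costs at most $\sqrt H\kappa M/8$ in total. By (7), the length is at least $\sqrt H\,M/(8\sqrt m)$.

*Step 3: The case $H\ge1$.* Let $n=\lfloor H\rfloor$. Take independent copies $\varepsilon^1,\dots,\varepsilon^{n+1}$ of $\varepsilon$. Take an independent index $I$ with $\mathbb P(I=i)=2^{-i}$ for $i\le n$ and $\mathbb P(I=n+1)=2^{-n}$. Realize these variables on $(\mathcal X,\lambda)$ so that $Z(\varepsilon^I)=\zeta$. Put
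$$p=2^n\,\mathbf 1_{\{I=n+1\}}\prod_{i\le n}g_m(\varepsilon^i).$$
Then $H(p)\le n(\log2+\frac1{16})\le H$.

In round $i\le n$, reveal the signs of $\varepsilon^i$ in order, and then whether $I=i$. After $k$ signs of this round, the density is
$$2^{i-1}\,\mathbf 1_{\{I\ge i\}}\ g_k(\varepsilon^i)\prod_{j<i}g_m(\varepsilon^j).$$
Test its $k$-th increment against $f_k(\zeta)$. The event $\{I>i\}$ contributes zero, since there $\zeta$ is independent of $\varepsilon^i$. The event $\{I=i\}$ contributes half of the $k$-th term of (7).

Replacing $f_k(\zeta)$ by $f_k$ costs at most $\kappa M/8$ per round. So each round has length at least $\kappa M/4$, and the total is at least $HM/(32\sqrt m)$. Both cases imply the stated bound. ∎

### D.2 Proof of Theorem 2.4

**Lemma D.2.** *Every finite $E\subset\mathcal X$ has a subset $F$ carrying 1-Lipschitz functions $f_1,\dots,f_m$ with $M/\sqrt m\ge c\gamma_2(E)$.*

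*Proof.* Take $F$ and $\rho'$ from (R2). For each integer $j$, the closed $\rho'$-balls of radius $2^j$ partition $F$. Give each ball at each scale an independent sign, and let $\sigma_j(x)$ be the sign of the ball containing $x$.

For $x\ne y$, let $j(x,y)$ be the largest $j$ with $2^j<\rho'(x,y)$. Put $G=\sum_j2^{j-2}\sigma_j$, summed over a finite range containing every $j(x,y)$. Only scales $j\le j(x,y)$ distinguish $x$ from $y$. Hence
$$|G(x)-G(y)|\le\rho'(x,y),\qquad\mathbb E\,(G(x)-G(y))^2\ge\rho'(x,y)^2/32 .$$

Let $f_1,\dots,f_m$ list the equally likely outcomes of $G$, each repeated $r$ times. As $r\to\infty$, the vector $m^{-1/2}\sum_k\varepsilon_kf_k$ converges in law to a Gaussian process with the covariance of $G$. The maxima are bounded in $L^2$, so their expectations converge. Now apply (R1). ∎

Take $E$ with at least two points, and functions as in the lemma. Choose disjoint balls around the points $z\in F$, of radius at most $M/(8m)$. Since $\lambda$ is atomless with full support, for some $\eta>0$ these balls contain sets of measure $\eta\,\mathbb P(Z=z)$. Let $U$ be their union.

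Lemma D.1 applies to $\lambda_U$. Splitting off $U$ at the root turns its tree into a tree for $\lambda$, and adds $\log(1/\eta)$ to the relative entropy. This cost does not depend on $H$, so
$$\liminf_{H\to\infty}L(H)/H\ge c\gamma_2(E)/50.$$
Take the supremum over $E$ and use (R1). The upper bound is Theorem 2.3. ∎

### D.3 Proof of Theorem 2.5

One direction is Theorem 2.3. Suppose $H(p)=\infty$. By compactness, there is a point $x_0$ such that $p\log^+p$ has infinite integral on every neighborhood of $x_0$.

Choose $y\neq x_0$, and put $r=\rho(x_0,y)/3$ and $U=B(x_0,r)$. Choose $K$ so that $V=B(y,r)\cap\{p\le K\}$ has positive measure. Let $\eta=\min(\lambda(U),\lambda(V))$.

Markov's inequality gives $\lambda(p>2^n/\eta)\le\eta2^{-n}$. So we can choose, inductively for $n\ge0$, decreasing sets $U_n\subset U$ and $V_n\subset V$ of measure $\eta2^{-n}$, with $U_n\supset U\cap\{p>2^n/\eta\}$. Then
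$$\sum_{n\ge0}\mu(U_n)\ge\int_Up\,\log_2^+(\eta p)\,d\lambda=\infty .$$

First split off $U_0\cup V_0$. From the cell $R=U_n\cup V_n$, split off $R'=V_n\setminus V_{n+1}$. Then split off $U_n\setminus U_{n+1}$, and repeat.

The split at $R$ has $\alpha_R=\frac14$. Testing against $\min(\rho(\cdot,U),r)$ shows that $w_R\ge2r/3$. By (2), this step has length at least
$$\tfrac{2r}3\Big(\tfrac14\mu(U_n)-K\eta2^{-n}\Big).$$
The sum over $n$ diverges. ∎

## Appendix E: Derivation of the Flow

### E.1 Proof of Theorem 3.1

Let $q'>d$ be the exponent conjugate to $q$, and put $\theta=1-d/q'$. Morrey's inequality on the cube states that
$$|f(x)-f(y)|\le C_{d,q}\|\nabla f\|_{L^{q'}(\mathcal X)}\,|x-y|^\theta .$$
The metric $|x-y|^\theta$ has finite $\gamma_2$: for $n\ge1$, take $\mathcal A_n$ to be the dyadic cubes of generation $\lfloor2^n/d\rfloor$. Write $W_\theta$ for its Wasserstein distance. In entropy time, on a uniform grid of mesh $\Delta$, Theorem 2.3 gives
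$$\sum_kW_\theta(\mu_{t_k},\mu_{t_{k+1}})^2/\Delta\le C_{d,q}(1+H).$$

Let $\varphi$ be a test function. Summation by parts, Morrey's inequality and Cauchy–Schwarz give
$$\Big|\sum_k\int(\varphi_{t_{k+1}}-\varphi_{t_k})\,p_{t_{k+1}}\Big|
=\Big|\sum_k\int\varphi_{t_k}(p_{t_{k+1}}-p_{t_k})\Big|
\le C_{d,q}\sqrt{1+H}\,\Big(\sum_k\Delta\|\nabla\varphi_{t_k}\|_{q'}^2\Big)^{1/2}.$$
The path is continuous in $L^1$, so letting $\Delta\to0$ yields
$$\Big|\iint p_t\,\partial_t\varphi\Big|\le C_{d,q}\sqrt{1+H}\ \|\nabla\varphi\|_{L^2(0,T;L^{q'})}.$$
Thus $\nabla\varphi\mapsto-\iint p_t\partial_t\varphi$ is a well-defined bounded functional on a subspace of $L^2(0,T;L^{q'})$. By Hahn–Banach, it is represented by a field $J\in L^2(0,T;L^q)$ with the same bound. This is the required flux.

If $p>0$ almost everywhere, the same holds for each $p_t$. Choose jointly Borel versions and put $v=J/p_t$. Then $\iint|v|\,d\mu_t\,dt=\iint|J|<\infty$, and (R4) supplies the random curve. ∎

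### E.2 Proof of Theorem 3.2

The map $u$ is a measure-preserving isomorphism up to null sets. Hence $p_t=p$ on $\{u<t\}$. On $\{u\ge t\}$, it equals the constant
$$\bar p(t)=\frac{\mu(u\ge t)}{1-t}.$$
It follows that $h_t=\int_{u<t}p\log p+(1-t)\,\bar p(t)\log\bar p(t)$, which is continuous on $[0,1)$. The last term lies between $-(1-t)/e$ and $\int_{u\ge t}p\log p$, so $h$ is also continuous at $1$.

For each $j$, the intervals $[k2^{-jd},(k+1)2^{-jd})$ pull back under $u$ to the dyadic cubes of side $2^{-j}$. Since $p$ is nonuniform, some endpoint $b<1$ of such an interval has $\bar p(b)\ne1=\bar p(0)$.

Fix $r$ so that a ball of radius $r$ has volume at most $(1-b)/2$. Let $j$ be large, and put $r_j=\sqrt d\,2^{-j}<r$. Consider an interval $[s,t)\subset[0,b)$ of generation $j$, whose cube has center $z$. Define
$$f(x)=\min\Big(1,\frac{\log^+(r/|x-z|)}{\log(r/r_j)}\Big).$$
Then $f=1$ on that cube, $\int f\le(1-b)/2$, and
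$$\|\nabla f\|_d\le C_d\big(\log(r/r_j)\big)^{-(d-1)/d}.$$

The function $p_t-p_s$ has integral zero. It vanishes on $\{u<s\}$ and equals $\bar p(t)-\bar p(s)$ on $\{u\ge t\}$. Consequently
$$\Big|\int f\,(p_t-p_s)\Big|=|\bar p(t)-\bar p(s)|\Big(1-t-\int_{u\ge t}f\Big)\ge\frac{1-b}2\,|\bar p(t)-\bar p(s)| .$$

Suppose $J$ is a flux in some parametrization. The continuity equation, tested against mollifications of $f$, bounds the left side by $\|\nabla f\|_d$ times the integral of $\|J\|_{d/(d-1)}$ over the corresponding times. Summing over the intervals of generation $j$ gives
$$\frac{1-b}2\,|\bar p(b)-1|\le C_d\big(\log(r/r_j)\big)^{-(d-1)/d}\int\|J_t\|_{d/(d-1)}\,dt .$$
Letting $j\to\infty$ shows that the integral is infinite.

Finally, suppose $p\le K$ and $J=p_tv$. Then $\iint|J|^2\le K\iint|v|^2p_t$. Since $d/(d-1)\le2$ and the time interval is bounded, finite kinetic energy would make the preceding integral finite. ∎

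## Appendix F: Proof of Theorem 4.1

### F.1 Axis-Aligned Splits

Suppose the split at $R$ cuts a side of length $\ell_R\le1$. Coupling the other coordinates identically, and testing against the cut coordinate, shows that $w_R=\ell_R/2$.

In either child, this side shrinks by at least $a_R\ell_R$. The side lengths initially sum to $d$, so $Q\le d/4$ everywhere. By (4), $\operatorname{Act}\le d+H$. Thus $\operatorname{Len}\le\sqrt{2dH}$ when $H\le d$.

Under $\mu$, the expected shrinkage at $R$ is
$$\big[\beta_R(1-\alpha_R)+(1-\beta_R)\alpha_R\big]\ell_R\ge\delta_R\ell_R .$$
Summing over $R$ with weights $\mu(R)$ gives $\operatorname{Len}\le d/2$ for every $H$.

For the lower bound, put $\delta=\min(1,\sqrt{H/d})$ and $p(x)=\prod_i\big(1+\delta\operatorname{sgn}(x_i-\tfrac12)\big)$. Then $H(p)\le d\delta^2\le H$. The complete tree that bisects each coordinate once has $\delta_R=\delta/2$ and $w_R=1/2$ at every node of positive mass. Its length is $d\delta/4$. ∎

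### F.2 Oblique Splits

**Lemma F.1 (A Budget from the Forward Diffusion).** *Let $\lambda$ be uniform on a convex body in $\mathbb R^d$ of diameter $D$. Every tree with convex nodes has budget $D(7+\log_2d)$.*

*Proof.* Fix a node $S$. Let $\xi\sim\lambda_S$, and let $B$ be an independent Brownian motion. Put $r_j=2^{-j}D$ and $Y_j=\xi+B(r_j^2)$ for $j\ge1$, and let $Y_0$ be constant. Given $Y_j$, the earlier observations are independent of $\xi$.

*Step 1: One edge.* Let $A$ be a child of $R\subseteq S$. Subscripts $A$ and $R$ denote conditioning on $\xi\in A$ and $\xi\in R$. For 1-Lipschitz $f$, put $N_j=\mathbb E_R[f(\xi)\mid Y_j]$. Conditional Jensen's inequality gives
$$\mathbb E_R\,e^{s(N_j-N_{j-1})}\le\mathbb E_R\,e^{s(f(\xi)-N_{j-1})}\le e^{s^2r_{j-1}^2/2}.$$
The last step is Hoeffding's lemma for $j=1$. For $j\ge2$, it is (R3) applied to the law of $\xi$ given $Y_{j-1}$.

Let $K_j(A)$ be the relative entropy of the law of $Y_j$ under $\mathbb P_A$ with respect to its law under $\mathbb P_R$. The pair $(Y_{j-1},Y_j)$ has the same relative entropy. So (1), optimized over $s$, gives
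$$\mathbb E_A[N_j-N_{j-1}]\le r_{j-1}\sqrt{2K_j(A)}.$$
We have $N_j\to f(\xi)$ in $L^2(\mathbb P_R)$, and $\mathbb P_A$ has bounded density with respect to $\mathbb P_R$. Summing over $j$ and taking the supremum over $f$ yields
$$W(\lambda_A,\lambda_R)\le\sum_{j\ge1}r_{j-1}\sqrt{2K_j(A)}. \tag{8}$$

*Step 2: All edges.* By the chain rule, $\sum_{A\subsetneq S}\lambda_S(A)K_j(A)$ is the mutual information between $Y_j$ and the leaf containing $\xi$. Data processing and the Gaussian maximum-entropy bound show that it is at most
$$I(\xi;Y_j)\le\tfrac d2\log(1+4^j/d).$$
Put $s_j=2^j/\sqrt d$. By (3), (8) and Minkowski's inequality, the tree has budget
$$\sum_{j\ge1}2D\,\frac{\sqrt{\log(1+s_j^2)}}{s_j}.$$
At most $\frac12\log_2d$ indices have $s_j\le1$, and each contributes at most $2D$. For the others, use $\log(1+s^2)\le s$. They contribute at most $2D/(1-2^{-1/2})\le7D$ in total. ∎

With $\Gamma=D(7+\log_2d)$, Lemma C.1 gives $\operatorname{Act}\le9\Gamma^2(1+H)$. Since $D=\sqrt d$, this proves the upper bound in part 2.

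For the lower bound, take a segment of length $\ell=\sqrt d/2$ in the interior of the cube. In a plane containing it, choose coordinates so that its endpoints are $(0,0)$ and $(\ell,0)$. Let $T_j$ be the triangle with this base and apex $(x_j,\eta3^{-j})$, where $x_j$ alternates between $\ell/4$ and $3\ell/4$.

The apex of $T_{j+1}$ lies on an edge of $T_j$, so one straight cut produces $T_{j+1}$ from $T_j$. The area is divided by $3$, and the centroid moves by at least $\ell/6$.

Let $P_j$ be the product of $T_j$ with a small cube in the other $d-2$ directions. For small $\eta$, finitely many hyperplane splits isolate $P_0$ in $\mathcal X$. Take $\mu=\lambda_{P_n}$. Then $H(p)=n\log3+\log(1/\lambda(P_0))$. The path visits $\lambda_{P_0},\dots,\lambda_{P_n}$, so its length is at least $n\ell/6$. Let $n\to\infty$ and use $12\log3<14$. ∎

### F.3 Unrestricted Splits

The cube has Gaussian width $d/\sqrt{2\pi}$. So the upper bound follows from (R1) and Theorem 2.3.

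For the lower bound, take a linear code $\mathcal C\subset\mathbb F_2^d$ that is maximal among those whose nonzero words have weight greater than $d/4$. Every word is within Hamming distance $d/4$ of $\mathcal C$, since otherwise it could be adjoined. A Hamming ball of that radius has at most $2^{0.82d}$ points. Hence $m=\dim\mathcal C\ge d/6$.

Write $x=(b+y)/2$, with $b\in\{0,1\}^d$ and $y\in[0,1)^d$. Begin the tree by recording the coset $b+\mathcal C$ and the cell of $y$ in a grid of side $1/32$.

On each resulting cell, put $\zeta(x)=(b+y_0)/2$, where $y_0$ is a corner of the grid cell. Then $|x-\zeta(x)|\le\sqrt d/64$. Moreover, $\zeta$ is uniform on a set $F$ of $2^m$ points at mutual distance at least $\sqrt d/4$.

Label $F$ by $\{\pm1\}^m$, and let $f_k$ be $\sqrt d/8$ times the $k$-th label. These functions are 1-Lipschitz on $F$. The maximizer $Z(\varepsilon)$ is the point labelled $\varepsilon$, so it is uniform on $F$, and $M=m\sqrt d/8$.

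Lemma D.1 therefore applies to $\lambda$ conditioned on each cell, with $M/\sqrt m\ge d/20$. Give each cell its $\lambda$-mass and the conditional density supplied by the lemma. Entropies average over the cells, and by (2) so do lengths. Thus $L(H)\ge d\sqrt{H(1+H)}/1000$. ∎
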